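\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,url}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\HOM}{\mathrm{HOM}}

\title{An elementary proof of tractability for a fixed digraph\\
with a weak near unanimity polymorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a fixed digraph with a weak near unanimity polymorphism. We give a
short, self-contained proof that the existence of a homomorphism from an input
digraph $G$ to $H$ can be decided in polynomial time. This is the tractable
half of the dichotomy theorem of Bulatov and Zhuk. The algorithm maintains one
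relaxation of the problem, in which vertices are assigned formal terms, and
deletes the values that the relaxation does not support. On $n$ vertices it
takes $O(n^4)$ steps, with a constant that depends on $H$. Correctness follows
from one induction on the size of the lists, with no appeal to the structure
theory of finite algebras.
\end{abstract}

\section{Introduction}

All digraphs are finite and may have loops. We write $V(G)$ and $A(G)$ for the
vertices and arcs of $G$, and $|G|$ for $|V(G)|$. A \emph{homomorphism} from $G$
to $H$ is a map $V(G)\to V(H)$ that takes arcs to arcs. Each fixed digraph $H$
defines a problem $\HOM(H)$: given $G$, decide whether such a map exists.

For undirected $H$, Hell and Ne\v{s}et\v{r}il \cite{HN} showed that $\HOM(H)$ is
in P or NP-complete. Feder and Vardi \cite{FV} conjectured the same for every
constraint satisfaction problem (CSP) with a fixed finite template, and reduced
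their conjecture to the case of digraphs.

The dividing line is described by \emph{polymorphisms}, that is, homomorphisms
$\phi:H^k\to H$. For $k\ge2$, a polymorphism is a \emph{weak near unanimity}
polymorphism (weak NU) if it is \emph{idempotent}, meaning $\phi(a,\dots,a)=a$,
and satisfies
\[
\phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b).
\]
If the core of $H$ has no weak NU, then $\HOM(H)$ is NP-complete \cite{BJK,MM}.
Bulatov \cite{Bul} and Zhuk \cite{Z17} settled the conjecture by proving that
all other cases are tractable. We give a new proof, with the exponent of $|G|$
stated by Feder, Kinne, Murali and Rafiey \cite[Theorem 1.1]{FKMR}.

\begin{theorem}\label{main}
Let $H$ be a fixed digraph with a weak near unanimity polymorphism. Then
$\HOM(H)$ is in P. More precisely, it can be decided in $O(|G|^4)$ steps of a
random access machine, where the implied constant depends only on $H$.
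\end{theorem}

In \cite{FKMR} the bound is written $O(|G|^4|H|^{k+4})$, which for fixed $H$ is
the bound above. We do not prove the stronger reading in which $H$ varies and the
implied constant is absolute: our constant is not polynomial in $|H|$. To our
knowledge, whether polynomial dependence on $|H|$ is possible remains open; see
\cite[Section 1.1]{Bod}.

\paragraph{Very High Level View}
An edge operation is a common generalization of majority and Maltsev operations,
and constraints preserved by one can be solved by a form of Gaussian elimination.
The digraph $H$ need not have such a polymorphism, so we adjoin one formally. A
vertex of $G$ may now be assigned any \emph{term} built from vertices of $H$ and a
symbol for an edge operation. We keep $b$ in the list of $v$ as long as some
formal solution assigns to $v$ the one-letter term $b$. We accept if no list
becomes empty.

\paragraph{After the Lists Stabilize}
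To show that an accepted instance has a solution, we retract it to a core.
Suppose first that the core has an edge polymorphism. Then formal solutions can be
evaluated in it. They yield endomorphisms that are constant on any chosen list, so
all lists of the core are singletons. If the core has no edge polymorphism, we
build a second instance whose solutions are endomorphisms of the core. Induction
shows that this instance has a solution other than the identity, while a short
argument in the automorphism group shows that it does not.

\subsection{Relation to earlier work}

The proofs in \cite{Bul,Z17}, and the simplified proof in \cite{Z24}, rest on an
extensive structure theory of finite algebras. The closest work to ours is
Zhuk's recent paper \cite{Z26}. It shows that testing single values against arc
consistency and a level of the affine integer programming hierarchy solves every
tractable CSP. Its proof constructs highly symmetric terms by an induction whose
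base case is the class of supernilpotent Maltsev algebras. Bodirsky \cite{Bod} uses
those terms, with a relaxation over finite $p$-groups, to decide instances of
length $N$ and domain size $d$ in time $\widetilde O(d^{O(d)}N^6)$. We also test
single values against a relaxation. Ours is chosen to make the proof short: it needs
no symmetric terms, no commutator theory and no classification of algebras into
types. The price is a much worse dependence on $H$ than in \cite{Bod}.

Zhuk \cite{Z26} also reports a note by Anthropic announcing a simple algorithm
\cite{Ant}, and an announcement by Peng and Wu on cohomological consistency. We
have not been able to consult these two texts, so we cannot compare our proof with
theirs or rule out overlap.

Several ideas below are borrowed. The instance whose solutions are endomorphisms is
Mar\'oti's \cite{Mar}, and it also appears in \cite{Bul}. Relaxing a problem to a
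free structure is standard in promise constraint satisfaction \cite{BBKO}. Our
induction hypothesis uses the notion of absorption \cite{BK}, and the choice of a
retraction with smallest image is in the spirit of \cite{HM}. Lemma~\ref{cross}
combines the equivalence of cube and edge terms \cite{BIMMVW} with the cube term
blockers and crosses of \cite{MMM,KS}. The data structure of
Section~\ref{sec:time} comes from \cite{BD,BIMMVW,IMMVW}, and Lemma~\ref{restrict} is
an analogue for edge operations of Lagerkvist's fast Maltsev update \cite{Lag}. We
prove everything that we use. In particular, nothing is taken from \cite{FKMR}.

\section{Necessary Definitions}

Fix $H$ and put $q=\max(2,|H|)$.

\begin{dfn}[Instances]
An \emph{instance} $R$ consists of a digraph, a \emph{list} $R_v$ with
$1\le|R_v|\le q$ for each vertex $v$, and a relation
$R_{uv}\subseteq R_u\times R_v$ for each arc $uv$. A \emph{solution} chooses
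$f(v)\in R_v$ for each $v$ so that $(f(u),f(v))\in R_{uv}$ for each arc. Nonempty
sets $D_v\subseteq R_v$ define a \emph{sub-instance} $D$, with
$D_{uv}=R_{uv}\cap(D_u\times D_v)$.
\end{dfn}

For instances $R^1,\dots,R^m,E$ on the same digraph, a \emph{homomorphism}
$g:R^1\times\dots\times R^m\to E$ is a family of maps
$g_v:R^1_v\times\dots\times R^m_v\to E_v$ which, applied coordinatewise, send
$R^1_{uv}\times\dots\times R^m_{uv}$ into $E_{uv}$. We omit the subscript $v$, and
identities are required to hold on every list. A \emph{polymorphism} of $R$ is a
homomorphism $R\times\dots\times R\to R$, and an \emph{endomorphism} is a unary
polymorphism. A map $r$ with $r(r(a))=r(a)$ for all $a$ is a \emph{retraction}. The
$q!$-th power of any map from a list to itself is a retraction.

An instance is a \emph{core} if all its endomorphisms are bijective on every list.
They then form a finite group. Every instance $D$ has a retraction onto a
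sub-instance that is a core: take the $q!$-th power of an endomorphism $r$ that
minimizes $\sum_v|r(D_v)|$.

\paragraph{Notation}
For binary maps we write
\[
h^*(a,b)=h(b,a),\qquad (h\circ h')(a,b)=h(a,h'(a,b)),
\]
and $h^m$ for the $m$-th power under $\circ$. Thus, on a list, $h^{q!}(a,\cdot)$ is
a retraction, and it fixes pointwise every set that $h(a,\cdot)$ permutes.

\begin{dfn}[Edge algebras]
An \emph{edge operation} (a $3$-edge operation in \cite{BIMMVW}) is an operation
$e$ satisfying
\[
e(b,b,a,a)=e(b,a,b,a)=e(a,a,a,b)=a .
\]
Put $d(a,b)=e(a,b,a,a)$. An \emph{edge algebra} is a set with an edge operation for
which $d\circ d=d$. A \emph{subalgebra} is a subset closed under $e$, and $\gen X$
is the subalgebra generated by $X$. Operations act on tuples coordinatewise.
\end{dfn}

\begin{obs}\label{normal}
If an instance has an edge polymorphism, then it has one that makes every list an
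edge algebra.
\end{obs}
\begin{proof}
Let $e_1=e$ and $e_{m+1}(z_1,z_2,z_3,z_4)=e(z_3,e_m(z_1,z_2,z_3,z_4),z_3,z_4)$. By
induction, $e_m$ is an edge polymorphism and $e_m(a,b,a,a)=d^m(a,b)$. Take $m=q!$.
\end{proof}

For a finite set $X$, let $T(X)$ be the set of terms built from a $4$-ary symbol $e$
and variables in $X$. We identify two terms if they define the same function in
every edge algebra with at most $q$ elements. There are finitely many such algebras
up to isomorphism, so $T(X)$ is a finite edge algebra.

The set $\{0,1\}$ is an edge algebra if $e$ returns the majority of its last three
arguments. Setting one variable to $1$ and the others to $0$ shows that a variable
is never identified with a term in which it does not occur. Hence $X\subseteq T(X)$,
and for $Y\subseteq X$ we have
\begin{equation}\label{support}
T(Y)=\gen Y\quad\text{and}\quad \gen Y\cap X=Y .
\end{equation}

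\begin{dfn}[Formal solutions]
A \emph{formal solution} of $R$ chooses $\sigma_v\in T(R_v)$ for each $v$ so that
$(\sigma_u,\sigma_v)\in\gen{R_{uv}}\subseteq T(R_u)\times T(R_v)$ for each arc $uv$.
We call $R$ \emph{consistent} if for every $v$ and every $b\in R_v$ there is a formal
solution with $\sigma_v=b$.
\end{dfn}

\begin{obs}\label{transport}
Let each of $B,B'$ be an edge algebra with at most $q$ elements or an algebra
$T(X)$. Maps $R_u\to B$ and $R_v\to B'$ extend to $T(R_u)$ and $T(R_v)$ by
evaluating terms. If the maps send $R_{uv}$ into a subalgebra of $B\times B'$, then
their extensions send $\gen{R_{uv}}$ into the same subalgebra.
\end{obs}

Indeed, the extensions are well defined by the definition of $T$, and they commute
with $e$.

\section{Algorithm}

Let $T=T(V(H))$ and $n=|G|$. The algebra $T$ depends only on $H$.
Algorithm~\ref{alg} maintains a subalgebra $S$ of $T^{V(G)}$ and lists
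$L(v)\subseteq V(H)$. We write $S_v=\{\sigma_v:\sigma\in S\}$, and
$L(uv)=A(H)\cap(L(u)\times L(v))$ for an arc $uv$ of $G$.

\begin{algorithm}[ht]
\caption{Deciding whether $G$ has a homomorphism to $H$}\label{alg}
\begin{algorithmic}[1]
\State $S\gets T^{V(G)}$; for every vertex $v$, set $L(v)\gets V(H)$ and mark $v$
\While{some vertex $p$ is marked}
  \State unmark $p$
  \State $S\gets\{\sigma\in S:\ \sigma_p\in\gen{L(p)}$, and
     $(\sigma_u,\sigma_v)\in\gen{L(uv)}$ for all arcs $uv$ at $p\}$\label{update}
  \ForAll{$v\in V(G)$}
     \State $L(v)\gets S_v\cap V(H)$; mark $v$ if this changes $L(v)$
  \EndFor
  \If{some list is empty} \Return no \EndIf
\EndWhile
\State \Return yes
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation Remark}
The set $S$ may be exponentially large, and we store only $O(n^2)$ of its members.
Section~\ref{sec:time} explains how to carry out line~\ref{update} on them. The weak
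NU is used only in the analysis.

\subsection{Examples}

Let $H=K_2$, with vertices $0$ and $1$. Then $\gen{A(H)}$ is the graph of the map
$T\to T$ that exchanges the two variables. If $G$ is an odd cycle, each term of a
formal solution is fixed by this exchange, so it is neither $0$ nor $1$. The
algorithm rejects.

The next example shows why the proof uses all polymorphisms of a core, and not just
compositions of the weak NU. Take one vertex with list $\mathbb Z_3$ and a loop with
relation $\{(a,a+1):a\in\mathbb Z_3\}$. This is a core with no solution. The
rock-paper-scissors operation is a binary weak NU of it. It is a semilattice
operation on $\{0,1\}$, so it generates no edge operation. Nevertheless
$-z_1+z_2+z_3$ is an edge polymorphism of the instance.

\section{Proof of Theorem \ref{main}}

By Lemma~\ref{lists}, the algorithm accepts whenever a homomorphism exists.
Conversely, if it accepts, the same lemma shows that the final lists form a
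consistent instance $R$ with a weak NU. Apply Lemma~\ref{key} with $D=R$ and with $w$
a projection. The resulting solution is a homomorphism from $G$ to $H$. The running
time is $O(n^4)$ by Lemma~\ref{time}. It remains to prove these three lemmas.

\subsection{List Update}

\begin{lemma}\label{lists}
Algorithm~\ref{alg} stops after at most $(q+1)n$ rounds, and it accepts if $G$ has a
homomorphism to $H$. If it accepts, the final sets $L(v)$ and $L(uv)$ form a
consistent instance that is preserved by every polymorphism $\phi$ of $H$.
\end{lemma}
\begin{proof}
The lists only shrink, so each vertex is marked at most $q+1$ times. As long as a
homomorphism $G\to H$ belongs to $S$, its values are in the lists, and so it survives
line~\ref{update}. This proves the first sentence.

Suppose the algorithm accepts. For an arc $uv$, consider the last round with
$p\in\{u,v\}$. Neither $L(u)$ nor $L(v)$ changes in or after that round, so the
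condition for $uv$ was imposed with the final lists. The same holds for the condition
at each vertex. Thus every member of $S$ is a formal solution, and
$L(v)\subseteq S_v$ gives consistency.

Finally, extend $\phi$ to $T^k$ one argument at a time, from the last to the first,
by evaluating terms. The extension commutes with $e$ in its $j$-th argument whenever
the earlier arguments lie in $V(H)$. Let $\rho$ be a unary or binary relation on
$V(H)$ preserved by $\phi$. Downward induction on $j$ gives
\[
\phi(\underbrace{\rho,\dots,\rho}_{j},\gen\rho,\dots,\gen\rho)\subseteq\gen\rho ,
\]
so $\phi$ preserves $\gen\rho$. Hence, if $\phi$ preserves $S$ and the lists before
a round, it preserves $S$ after line~\ref{update}. It then also preserves the new
lists $S_v\cap V(H)$.
\end{proof}

\subsection{Instances with No Edge Polymorphism}

In this subsection $E$ is any instance, and $F$ is the finite set of its idempotent
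binary polymorphisms. We write $x,y\in F$ for the first and second projections. If
$g$ is an idempotent polymorphism and $I$ is a set of its argument positions, then
$g_I\in F$ is obtained by putting $y$ in the positions of $I$ and $x$ in the others.

\begin{dfn}[Blocking sets]
A set $J\subseteq F$ is \emph{blocking} if $y\in J$, $x\notin J$, and $h(g,h')\in J$
for all $h,h'\in J$ and $g\in F$. In particular, $J$ is closed under $\circ$.
\end{dfn}

\begin{lemma}\label{cross}
If $E$ has no edge polymorphism, then there are blocking sets $J_1,J_2,J_3$ with the
following property. Whenever $I_1,I_2,I_3$ cover the argument positions of an
idempotent polymorphism $g$, we have $g_{I_i}\in J_i$ for some $i$.
\end{lemma}
\begin{proof}
The idempotent polymorphisms act on $F$ by substitution. Call a subset of $F$ or
$F^3$ \emph{closed} if they all preserve it. A \emph{box} consists of closed sets
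$B_1,B_2,B_3\subseteq F$, a closed set $Q\subseteq B_1\times B_2\times B_3$, and
elements $a_i,b_i\in B_i$. Its eight \emph{corners} are named by binary words, with
$0$ for $a_i$ and $1$ for $b_i$. For example, $101$ is $(b_1,a_2,b_3)$. A box is
\emph{defective} if $Q$ contains the seven nonzero corners but not $000$.

\medskip\noindent\textbf{Step 1: a defective box exists.}
Suppose not. Take $B_i=F$, $a_i=x$ and $b_i=y$. The closed set generated by the
nonzero corners contains $000$. So there is an idempotent polymorphism $c$, with
positions indexed by the nonzero words
$\varepsilon=\varepsilon_1\varepsilon_2\varepsilon_3$, such that
$c_{\{\varepsilon:\,\varepsilon_i=1\}}=x$ for $i=1,2,3$. Put $\alpha=c_{\{001\}}$.

Now let $Q$ be the closed set generated by $110,100,010,001$. Keeping $Q$ fixed,
replace $b_2$ by $\alpha(b_2,a_2)$ and $b_3$ by $\alpha(a_3,b_3)$. The corners $000$
and $100$ do not change. Each other new corner is obtained by applying $c$ to old
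corners, as follows.
\[
\begin{array}{l|cccc|cc}
\text{new corner}&001&010&110&011&101&111\\\hline
\text{old corner in position }\varepsilon\ne001&
\varepsilon_1\varepsilon_20&\varepsilon_310&110&010&1\varepsilon_20&110\\
\text{old corner in position }001&001&100&100&001&101&101
\end{array}
\]
By the first four columns, $Q$ now contains $110,100,010,001$ and $011$. Exchange
the first two coordinates, so that $011$ becomes $101$, and make the replacement
again. This time all six columns apply, so $Q$ contains all nonzero corners.
Therefore it contains $000=(x,x,x)$. A polymorphism that produces $(x,x,x)$ from the
four original generators is an edge polymorphism, a contradiction.

\medskip\noindent\textbf{Step 2: the shape of a smallest defective box.}
Choose a defective box with $|B_1|+|B_2|+|B_3|$ minimum. Then $a_i,b_i$ generate
$B_i$, since otherwise we could shrink $B_i$ and restrict $Q$. By idempotence, if we
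fix two entries of a triple, the values of the remaining entry that put it in $Q$
form a closed set.

Let $U_i$ be the set of $u\in B_i$ such that $Q$ contains every triple of
$B_1\times B_2\times B_3$ with $i$-th entry $u$. Clearly $a_i\notin U_i$. Starting
from the four corners with $i$-th entry $b_i$, and varying one entry at a time, we get
$b_i\in U_i$.

Any $u\in B_i\setminus U_i$ is the $i$-th entry of a triple outside $Q$. Using that
triple in place of $(a_1,a_2,a_3)$ gives another smallest defective box, so $u,b_i$
generate $B_i$. Suppose $Q$ contained a triple $(u_1,u_2,u_3)$ with $u_i\notin U_i$
for all $i$. Then it would contain $\prod_i\{u_i,b_i\}$, and hence all of
$B_1\times B_2\times B_3$, which is false. Thus
\[
Q=\{(u_1,u_2,u_3)\in B_1\times B_2\times B_3:\ u_i\in U_i\text{ for some }i\}.
\]

\noindent\textbf{Step 3: the blocking sets.}
Let $J_i=\{h\in F: h(B_i,U_i)\subseteq U_i\}$. This set is blocking, because $B_i$ is
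closed and $\emptyset\ne U_i\ne B_i$. Suppose $g_{I_i}\notin J_i$ for all $i$, and
choose $z_i\in B_i$ and $u_i\in U_i$ with $g_{I_i}(z_i,u_i)\notin U_i$. For each
position $j$, form the triple whose $i$-th entry is $u_i$ if $j\in I_i$, and $z_i$
otherwise. These triples lie in $Q$, since the $I_i$ cover all positions. Their image
under $g$ does not, a contradiction.
\end{proof}

Define the \emph{rank} of $h\in F$ to be $\sum_v\sum_{a\in E_v}|h(a,E_v)|$. To
simplify notation, we regard the lists of different vertices as disjoint.

\begin{lemma}\label{rigid}
Let $J$ be blocking, and let $t$ have minimum rank in $J$. Suppose that each
$t(a,\cdot)$ is a retraction, and denote its image by $N_a$.
\begin{enumerate}
\item[(1)] For $h\in J$, the map $(t\circ h)(a,\cdot)$ permutes $N_a$. In particular,
$h(a,b)\ne a$ for $b\in N_a\setminus\{a\}$.
\item[(2)] Suppose that $E$ is a core and that $s,s^*\in J$ for some $s$. Then the
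identity is the only endomorphism $f$ of $E$ with $f(a)\in N_a$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $t\circ h\circ t\in J$, and the image of $(t\circ h\circ t)(a,\cdot)$ is
contained in $N_a$. By minimality it equals $N_a$. So $(t\circ h)(a,\cdot)$ permutes
$N_a$. It fixes $a$, so it sends no other element of $N_a$ to $a$.

(2) Write $1$ for the identity, and write composition of endomorphisms as a product.
For endomorphisms $f,g$ and $h\in F$, let $h(f,g)$ be the endomorphism
$a\mapsto h(f(a),g(a))$. Put $[f,g]=\{h(f,g):h\in F\}$.

Suppose there is a counterexample $f\ne1$, and choose one with $|[1,f]|$ minimum. We
have $t(1,f)=f\ne1$ and $t(1,1)=1$. Since $f$ has finite order, there is $j$ with
\[
g:=t(1,f^j)\ne1\qquad\text{and}\qquad t(1,f^{j+1})=1 .
\]
Then $g$ is also a counterexample. The polymorphism $\pi(a,b)=g^{-1}(t(a,f^j(b)))$ is
idempotent, and $\pi(1,f)=g^{-1}$. Hence
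\[
[1,g]\,g^{-1}=[g^{-1},1]\subseteq[1,f].
\]
By the choice of $f$, equality holds. So $f=\pi'(g^{-1},1)$ for some $\pi'\in F$.

Let $h=s(\pi',y)\in J$, so that $h(g^{-1},1)=s(f,1)=s^*(1,f)$. Let
$h'=(t\circ h)^{q!-1}\circ t\in J$. By (1), $h'(a,h(a,b))=b$ for all $b\in N_a$, and
therefore $h'(1,h(1,g))=g$. Multiplying on the right by $g^{-1}$ gives
\[
1=h'\bigl(g^{-1},h(g^{-1},1)\bigr)=h'\bigl(\pi(1,f),s^*(1,f)\bigr).
\]
Thus $h''=h'(\pi,s^*)\in J$ satisfies $h''(a,f(a))=a$ for all $a$. By (1) we get
$f=1$, a contradiction.
\end{proof}

\subsection{Correctness Proof for Consistent Instances}

\begin{lemma}\label{key}
Let $R$ be a consistent instance with a weak NU polymorphism $\phi$. Let $w$ be an
idempotent binary polymorphism of $R$, and let $D$ be a sub-instance with
\begin{equation}\label{absorb}
w(D_v,R_v)\cup w(R_v,D_v)\subseteq D_v\qquad\text{for all }v .
\end{equation}
Then $D$ has a solution.
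\end{lemma}
\begin{proof}
We use induction on $\max_v|D_v|$, over all instances on all digraphs.

By consistency and \eqref{support}, each $R_{uv}$ projects onto $R_u$ and onto $R_v$.
So it contains a pair with first entry in $D_u$ and a pair with second entry in
$D_v$. Applying $w$ to these pairs shows that $D_{uv}\ne\emptyset$. Let $r$ retract
$D$ onto a core $E$. Then every $E_{uv}$ is nonempty, so it suffices to show that
every $E_v$ is a singleton. This is clear if $\max_v|D_v|=1$, so assume
$\max_v|D_v|\ge2$.

Put $\omega(a,b)=r(w(a,b))$. By \eqref{absorb}, both $\omega$ and $\omega^*$ are
homomorphisms $E\times R\to E$. Their restrictions to $E\times E$, for which we use the
same names, are idempotent.

\medskip\noindent\textbf{Case 1: $E$ has an edge polymorphism.}
By Observation~\ref{normal}, we may regard each $E_v$ as an edge algebra and each
$E_{uv}$ as a subalgebra of $E_u\times E_v$. We show:
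\begin{equation}\label{perm}
\text{if $h:E\times R\to E$ is a homomorphism and $b\in R_v$, then $h(\cdot,b)$
permutes $E_v$.}
\end{equation}
Take a formal solution $\sigma$ of $R$ with $\sigma_v=b$. For each vertex $u$ and each
$a\in E_u$, let $f(a)$ be the value of $\sigma_u$ under the map
$h(a,\cdot):R_u\to E_u$. If $(a,a')\in E_{uu'}$, then $h(a,\cdot)$ and $h(a',\cdot)$
send $R_{uu'}$ into $E_{uu'}$. So $(f(a),f(a'))\in E_{uu'}$ by
Observation~\ref{transport}. Thus $f$ is an endomorphism of the core $E$. It equals
$h(\cdot,b)$ on $E_v$, which proves \eqref{perm}.

Taking $h=\omega^*$ in \eqref{perm}, we see that $\omega(a,\cdot)$ permutes $E_v$ for
every $a\in E_v$. Hence $\omega^{q!}(a,b)=b$ for all $a,b\in E_v$. Taking
$h=\omega^{q!}$, we see that a constant map permutes $E_v$. So $|E_v|=1$.

\medskip\noindent\textbf{Case 2: $E$ has no edge polymorphism.}
We derive a contradiction. The following claim is the only step that needs the weak NU
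identities.

\begin{claim}\label{two}
Some blocking set $J$ of $E$ contains $\omega$ or $\omega^*$, and contains both $s$ and
$s^*$ for some $s$.
\end{claim}
\begin{proof}[Proof of the claim]
Take $J_1,J_2,J_3$ from Lemma~\ref{cross}. Covering the positions of $h\in F$ by two
singletons and the empty set gives
\begin{equation}\label{either}
h\in J_i\ \text{ or }\ h^*\in J_j\qquad(i\ne j).
\end{equation}
If some $J_j$ contains neither $\omega$ nor $\omega^*$, then any other $J_i$ contains
both, and we are done. So assume that each $J_i$ contains one of them, and suppose that
no $J_i$ contains a pair $s,s^*$. Then $h\in J_i$ implies $h^*\notin J_i$, and hence
$h\in J_j$ by \eqref{either}. So the three sets are equal to one set $J$, which
contains exactly one of $h,h^*$ for each $h\in F$. Exchanging the arguments of $w$ if
necessary, assume $\omega\in J$.

Consider the idempotent polymorphism
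$g(z_0,z_1,\dots,z_k)=\omega(z_0,\phi(z_1,\dots,z_k))$ of $E$. Call a set $I$ of
positions \emph{large} if $g_I\in J$, and \emph{small} otherwise. Exactly one of a set
and its complement is large. The union of two small sets is small, because
Lemma~\ref{cross} makes its complement large. Now $\{1,\dots,k\}$ is large, since
$\omega\in J$. So some $\{j\}$ with $j\ge1$ is large. By the weak NU identities,
$\{1\}$ and $\{2\}$ are both large. Their complements are small, so the set of all
positions is small. This contradicts $y\in J$.
\end{proof}

Fix $J$ and $s$ as in the claim, and assume by symmetry that $\omega\in J$. Let $t_0$
have minimum rank in $J$, and put
\[
t=(t_0\circ\omega)^{q!}:\ E\times R\to E .
\]
For $a\in E_v$, the map $t(a,\cdot)$ is a retraction of $R_v$ onto a set $N_a$ with
$a\in N_a\subseteq t_0(a,E_v)\subseteq E_v$. So the restriction of $t$ to $E\times E$
has the same images $N_a$ and has minimum rank in $J$. Lemma~\ref{rigid} applies to it.

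Define a new instance $R'$. Its vertices are the elements $a$ of the lists of $E$, and
the list of $a$ is $N_a$. For every arc $uv$ and every $(a,a')\in E_{uv}$ it has an arc
$aa'$, with relation
\[
R'_{aa'}=R_{uv}\cap(N_a\times N_{a'})\subseteq E_{uv}.
\]
A solution of $R'$ is an endomorphism $f$ of $E$ with $f(a)\in N_a$ for all $a$. By
Lemma~\ref{rigid}(2), \emph{the identity is the only solution of $R'$}. We now check
that the induction hypothesis applies to $R'$ and gives a different solution.

The maps $t(a,\cdot)$ and $t(a',\cdot)$ send $R_{uv}$ into $R'_{aa'}$. By
Observation~\ref{transport}, these maps turn formal solutions of $R$ into formal
solutions of $R'$. As $t(a,\cdot)$ fixes $N_a$ pointwise, $R'$ is consistent. For the
same reasons, the operations
\[
t(a,\phi(z_1,\dots,z_k))\qquad\text{and}\qquad s'(b,c)=t(a,s(b,c))
\qquad\text{on }N_a
\]
define idempotent polymorphisms of $R'$, and the first is a weak NU. Put
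$w'=(s')^{q!}$. We claim that for $b,c\in N_a$,
\begin{equation}\label{isolated}
w'(b,c)=a\quad\text{implies}\quad b=c=a .
\end{equation}
Let $h_0=x$ and $h_{j+1}=t\circ s^*(h_j,y)$. Then $h_j\in J$ for $j\ge1$, and
\[
w'(b,a)=h_{q!}(a,b),\qquad w'(a,c)=(t\circ s)^{q!}(a,c).
\]
Suppose $w'(b,c)=a$. Since $w'(b,\cdot)$ is a retraction, $w'(b,a)=a$. The first
formula and Lemma~\ref{rigid}(1) give $b=a$. The second formula and the same lemma then
give $c=a$. This proves \eqref{isolated}.

Let $D'_a=N_a\setminus\{a\}$ if $|N_a|>1$, and $D'_a=\{a\}$ otherwise. By
\eqref{isolated}, condition \eqref{absorb} holds for $R'$, $w'$ and $D'$. Also
$|D'_a|<\max_v|D_v|$ for every $a$. By induction, $D'$ has a solution. It must be the
identity, so $N_a=\{a\}$ for all $a$. But then $t=x$ on $E\times E$, whereas
$x\notin J$. So Case~2 cannot occur.
\end{proof}

\subsection{Running Time}\label{sec:time}

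All implied constants below depend only on $T$, and hence only on $H$. Order the
vertices of $G$ as $1,\dots,n$, and let $X$ be a subalgebra of $T^n$.

\begin{dfn}[Representations]
A \emph{fork} of $X$ is a triple $(i,a,b)$ with $d(a,b)=b$ that has a \emph{witness}:
a pair $\mu,\mu'\in X$ that agree before coordinate $i$ and have $\mu_i=a$ and
$\mu'_i=b$. We allow $a=b$. A \emph{frame} stores one witness for each fork. An
\emph{$(i,j)$-table} stores one $\sigma\in X$ for each value that $(\sigma_i,\sigma_j)$
takes on $X$. A \emph{representation} of $X$ consists of an order of the coordinates, a
frame for that order, and an $(i,j)$-table for all $i,j$.
\end{dfn}

A frame has $O(n)$ tuples and a table has $O(1)$ tuples. We use the following
\emph{projected search}. Suppose we are given $O(n)$ tuples of length $O(n)$, an
operation of arity at most four that acts coordinatewise, and at most four coordinates.
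Keep one given tuple for each projection onto these coordinates. Then apply the
operation to the kept tuples as long as this gives a new projection. In time $O(n)$ we
obtain a representative of every projection that occurs in the closure of the given
tuples.

\begin{lemma}\label{table}
Let $X\subseteq S$ be subalgebras of $T^n$ with $e(X,X,X,S)\subseteq X$. From a frame of
$X$ and an $(i,j)$-table of $S$, we can compute an $(i,j)$-table of $X$ in time $O(n)$.
\end{lemma}
\begin{proof}
For $\tau\in S$, let $Y_\tau\subseteq X$ be the closure of the tuples in the frame under
$e(\cdot,\cdot,\cdot,\tau)$. We first show that $\sigma\in Y_\sigma$ for each
$\sigma\in X$. Suppose that $\nu\in Y_\sigma$ agrees with $\sigma$ before $l$; for $l=1$
any tuple of the frame will do. Put $a=\sigma_l$ and $b=d(a,\nu_l)$. The pair
$\sigma,d(\sigma,\nu)$ witnesses the fork $(l,a,b)$. Let $\mu,\mu'$ be its stored
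witness. By the edge identities, the tuples
\[
\nu'=e(\mu,\nu,\mu,\sigma)\qquad\text{and}\qquad \nu''=e(\mu',\mu,\nu',\sigma)
\]
of $Y_\sigma$ agree with $\sigma$ before $l$. Moreover $\nu'_l=b$ and
$\nu''_l=e(b,a,b,a)=a$. So $\nu''$ agrees with $\sigma$ before $l+1$, and induction gives
$\sigma\in Y_\sigma$.

The projection of $Y_\tau$ onto $(i,j)$ depends only on $(\tau_i,\tau_j)$. It therefore
suffices to run a projected search in $Y_\tau$ for each $\tau$ in the table of $S$.
\end{proof}

\begin{lemma}\label{restrict}
Let $C$ be a subalgebra of $T$, and let $p$ be a coordinate. From a frame of $X$ and its
$(i,p)$-tables for all $i$, we can compute a frame of $X'=\{\sigma\in X:\sigma_p\in C\}$
in time $O(n^2)$.
\end{lemma}
\begin{proof}
Fix $i$. Let $\Theta\subseteq X^2$ be generated by all pairs $(\sigma,\sigma)$ and by the
stored witnesses, in both orders, of the forks at coordinates $\ge i$. The two tuples of
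any pair in $\Theta$ agree before $i$. Each relational power $\Theta^m$ is a reflexive
symmetric subalgebra of $X^2$. For large $m$ these powers are all equal to one equivalence
relation $\equiv$.

We show by downward induction on $j\ge i$ that $d(\sigma,\tau)\equiv\sigma$ whenever
$\sigma,\tau\in X$ agree before $j$. This is trivial for $j=n+1$. For $j\le n$, put
$\tau'=d(\sigma,\tau)$. The pair $\sigma,\tau'$ witnesses a fork at $j$; let $\mu,\mu'$ be
its stored witness. Then
\[
\nu:=e(\mu,\mu',\sigma,\sigma)\equiv e(\mu,\mu,\sigma,\sigma)=\sigma ,
\]
and $\nu$ agrees with $\tau'$ before $j+1$. By the induction hypothesis,
$\tau'=d(\sigma,\tau')\equiv d(\nu,\tau')\equiv\nu\equiv\sigma$.

Now let $\sigma,\tau$ witness a fork of $X'$ at $i$. Then $\sigma$ and
$\tau'=d(\sigma,\tau)$ witness the same fork of $X'$, and $\sigma\equiv\tau'$. If
$(\sigma,\nu)$ and $(\nu,\tau')$ lie in $\Theta^m$, then so does
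\[
\bigl(e(\nu,\nu,\sigma,\sigma),\,e(\sigma,\tau',\sigma,\sigma)\bigr)=(\sigma,\tau').
\]
Repeatedly halving the exponent gives $(\sigma,\tau')\in\Theta$.

So every fork of $X'$ at $i$ has a witness in $\Theta$. We find these witnesses by a
projected search on coordinates $i$ and $p$ of both tuples. For this projection, the
generators $(\sigma,\sigma)$ are needed only for $\sigma$ in the $(i,p)$-table. The search
thus takes time $O(n)$ for each $i$.
\end{proof}

\begin{lemma}\label{star}
Let $S$ be a subalgebra of $T^n$, let $C$ be a subalgebra of $T$, and let $p$ be a
coordinate. For each $v\ne p$, let $\rho_v$ be a subalgebra of $T^2$ whose second
projection contains $S_v$. From a representation of $S$, we can compute in time $O(n^3)$ a
representation of
\[
S'=\{\sigma\in S:\ \sigma_p\in C,\ (\sigma_p,\sigma_v)\in\rho_v\text{ for all }v\ne p\}.
\]
\end{lemma}
\begin{proof}
Fix $c\in C$, and use Lemma~\ref{restrict} to get a frame of
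$X=\{\sigma\in S:\sigma_p=c\}$. We impose the conditions $(c,\sigma_v)\in\rho_v$ on $X$ one
at a time. Each restricts one coordinate to a subalgebra of $T$.

At every stage $e(X,X,X,S)\subseteq X$. To see this, let
$\sigma=e(\sigma^1,\sigma^2,\sigma^3,\tau)$ with $\sigma^1,\sigma^2,\sigma^3\in X$ and
$\tau\in S$. Then $\sigma_p=e(c,c,c,\tau_p)=c$. For a condition already imposed, choose
$c'$ with $(c',\tau_v)\in\rho_v$. Applying $e$ to the three pairs $(c,\sigma^i_v)$ and to
$(c',\tau_v)$ gives $(c,\sigma_v)\in\rho_v$.

So Lemma~\ref{table} supplies the $n$ tables that Lemma~\ref{restrict} needs, and each
condition costs $O(n^2)$. We end with a frame of $X_c=\{\sigma\in S':\sigma_p=c\}$, and
Lemma~\ref{table} gives all its tables in time $O(n^3)$.

Merge the tables of the sets $X_c$, for $c\in C$, to get the tables of $S'$. Move $p$ to
the front of the order. This does not affect the frames of the $X_c$, which are constant
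at $p$. In the new order, a witness for a fork of $S'$ at $v\ne p$ lies in a single $X_c$,
so we already have one. Witnesses for the forks at $p$ can be read from the $(p,p)$-table.
\end{proof}

\begin{lemma}\label{time}
For fixed $H$, Algorithm~\ref{alg} can be implemented in time $O(n^4)$.
\end{lemma}
\begin{proof}
We maintain a representation of $S$, and read each $S_v$ from the $(v,v)$-table. A
representation of $T^n$ can be written down in time $O(n^3)$, by filling all unspecified
coordinates with one fixed element.

Line~\ref{update} has the form of Lemma~\ref{star}. The subalgebra $C$ accounts for
$\gen{L(p)}$ and a possible loop at $p$. The relation $\rho_v$ accounts for the arcs
between $p$ and $v$, and is $T^2$ if there are none. If the second projection of some
$\rho_v$ does not contain $S_v$, we first restrict coordinate $v$ of $S$ to that
projection. This is a call to Lemma~\ref{star} at $v$ with all binary relations equal to
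$T^2$, and it does not change the result of line~\ref{update}.

Each such extra call strictly shrinks some $S_v$, so there are at most $n|T|$ of them in
the whole run. By Lemma~\ref{lists} there are $O(n)$ rounds. In total we make $O(n)$ calls,
each of cost $O(n^3)$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Ant} Anthropic. Note announcing a simple algorithm for tractable CSPs, 2026, as
cited in \cite{Z26}.
\url{https://github.com/anthropics/crypto-notes/tree/main/notes/000141-simple-tractable-csp-algorithm}

\bibitem{BBKO} L. Barto, J. Bul\'in, A. Krokhin and J. Opr\v{s}al. Algebraic approach to
promise constraint satisfaction. \emph{J. ACM} 68(4), 2021.

\bibitem{BK} L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the
constraint satisfaction problem. \emph{Log. Methods Comput. Sci.} 8(1), 2012.

\bibitem{BIMMVW} J. Berman, P. Idziak, P. Markovi\'c, R. McKenzie, M. Valeriote and
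R. Willard. Varieties with few subalgebras of powers. \emph{Trans. Amer. Math. Soc.} 362,
2010.

\bibitem{Bod} M. Bodirsky. Taylor CSPs are FPT when parameterized by domain size.
arXiv:2612.43838.

\bibitem{Bul} A. Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS}, 2017.

\bibitem{BD} A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints.
\emph{SIAM J. Comput.} 36(1), 2006.

\bibitem{BJK} A. Bulatov, P. Jeavons and A. Krokhin. Classifying the complexity of
constraints using finite algebras. \emph{SIAM J. Comput.} 34(3), 2005.

\bibitem{FKMR} T. Feder, J. Kinne, A. Murali and A. Rafiey. Digraph homomorphism problems
and weak near unanimity polymorphisms. arXiv:2009.13090.

\bibitem{FV} T. Feder and M. Vardi. The computational structure of monotone monadic SNP
and constraint satisfaction: a study through Datalog and group theory.
\emph{SIAM J. Comput.} 28(1), 1998.

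\bibitem{HN} P. Hell and J. Ne\v{s}et\v{r}il. On the complexity of $H$-coloring.
\emph{J. Combin. Theory Ser. B} 48, 1990.

\bibitem{HM} D. Hobby and R. McKenzie. \emph{The Structure of Finite Algebras}.
Contemporary Mathematics 76, AMS, 1988.

\bibitem{IMMVW} P. Idziak, P. Markovi\'c, R. McKenzie, M. Valeriote and R. Willard.
Tractability and learnability arising from algebras with few subpowers.
\emph{SIAM J. Comput.} 39(7), 2010.

\bibitem{KS} K. Kearnes and \'A. Szendrei. Cube term blockers without finiteness.
arXiv:1609.02605.

\bibitem{Lag} V. Lagerkvist. A fast algorithm for Maltsev constraints. arXiv:2610.08207.

\bibitem{MMM} P. Markovi\'c, M. Mar\'oti and R. McKenzie. Finitely related clones and
algebras with cube terms. \emph{Order} 29, 2012.

\bibitem{Mar} M. Mar\'oti. Tree on top of Maltsev. Manuscript, University of Szeged.

\bibitem{MM} M. Mar\'oti and R. McKenzie. Existence theorems for weakly symmetric
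operations. \emph{Algebra Universalis} 59, 2008.

\bibitem{Z17} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), 2020.

\bibitem{Z24} D. Zhuk. A simplified proof of the CSP Dichotomy Conjecture and
XY-symmetric operations. arXiv:2404.01080.

\bibitem{Z26} D. Zhuk. Universal algorithms for the Constraint Satisfaction Problem.
arXiv:2612.39321.

\end{thebibliography}
}
\end{document}
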